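# Generalisation error of trained wide neural networks: Lipschitz stability, matching estimates and convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinitely wide ReLU networks of any depth, trained by gradient flow in the neural tangent regime until they interpolate a function $f$ at $N$ points of the unit sphere. Loulakis and Makridakis bound the generalisation error of an interpolant by a Wasserstein distance times the Lipschitz constant of its residual, and leave the size of this constant as a hypothesis. For the trained network we prove the following. (i) For sufficiently regular $f$, the Lipschitz constant is bounded independently of the number and position of the points and of the dimension. The regularity required is sharp on the natural Hilbert scale. (ii) If $f$ is merely Lipschitz, the Wasserstein estimate holds for the mean $L^1$ error with the Lipschitz norm of $f$ in place of that of the network, for every sampling law. (iii) On spheres of dimension at least two, the networks converge in mean square for every sampling law and every $\gamma$-Hölder target if and only if $\gamma\ge 1/2$.

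## 1 Interpolation by wide neural networks

### 1.1 The learning problem

Let $D$ be the unit sphere of $\mathbb R^d$, $d\ge2$, with the Euclidean distance. A bounded subset of $\mathbb R^{d-1}$ can be placed in $D$, in a bi-Lipschitz way, by rescaling and appending one coordinate.

A function $f:D\to\mathbb R$ is observed without noise at independent points $X_1,\dots,X_N$ with law $\mu$. Nothing is assumed about $\mu$, which may be singular or have atoms. We write $\mu_N$ for the empirical measure, $W_p$ for the Wasserstein distance, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. For $0<\gamma\le1$ let

$$
\|f\|_{C^{0,\gamma}}=\max\Big\{\sup|f|,\ \sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\gamma}\Big\}.
$$

We use the same notation for functions on subsets of $D$. They extend to $D$ with the same norm, by McShane's formula and truncation.

### 1.2 Networks and their tangent kernel

Consider a fully connected network with $L\ge1$ hidden layers of width $d_1$ and activation $\sigma(s)=\max\{s,0\}$:

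$$
g^0=\tilde x:=\frac{(x,1)}{\sqrt2},\qquad g^l=\sqrt{2/d_1}\;\sigma(W^{(l)}g^{l-1}),\qquad u_\theta(x)=\varepsilon\, W^{(L+1)}g^L .
$$

The last coordinate of $\tilde x$ supplies the biases of the first layer. The weights are initialised as independent standard Gaussians. The neural tangent kernel [15, 1] is $\Theta(x,y)=\Theta_L(x\cdot y)$, where

$$
\Theta_0(t)=\Sigma_0(t)=\frac{1+t}2,\qquad \Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\,\kappa_0(\Sigma_{l-1}), \tag{1.1}
$$

$$
\kappa_0(\cos\vartheta)=1-\frac\vartheta\pi,\qquad \kappa_1(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad 0\le\vartheta\le\pi .
$$

### 1.3 Training and the wide network interpolant

**Definition 1.1 (wide network interpolant).** For a finite nonempty set $X\subset D$, let $u_X$ be the element of $\operatorname{span}\{\Theta(\cdot,x):x\in X\}$ which equals $f$ on $X$. We write $u_N$ when $X=\{X_1,\dots,X_N\}$.

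Existence and uniqueness follow from (3.5) below. The function $u_X$ is the outcome of training all layers by gradient flow on the quadratic loss, with no penalty and no early stopping. More precisely, fix the data, a test point and a tolerance. If $\varepsilon$ is small and then $d_1$ is large, the fully trained network is, with high probability, within the tolerance of $u_X$ at that point [1, Theorem 3.2].

All our results concern the limit $u_X$. We make no claim about training outside this regime.

## 2 State of the art and results

Loulakis and Makridakis [20, Theorem 4.1] relate generalisation to optimal matching. For a network $u$ with zero loss, their argument gives

$$
\|u-f\|_p\le \operatorname{Lip}(u-f)\;W_p(\mu,\mu_N). \tag{2.1}
$$

To obtain rates they assume a bound $L_N$ on the first factor. Without that assumption they prove convergence with respect to the pair $(\mu_N,\mu)$ [20, Theorem 5.2], a notion which sees the network only at the samples.

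This leaves two questions. Does training produce a network with a controlled Lipschitz constant? For which targets does the error in $L^p(\mu)$ tend to zero, whatever $\mu$ is? We answer both for $u_X$.

#### The Lipschitz constant of the trained network

Gradient flow controls the norm of $u_X$ in the reproducing kernel Hilbert space of $\Theta$. This gives only $1/2$-Hölder continuity, and the unit ball of such a space contains functions with arbitrarily large Lipschitz constant [6].

In Section 3 we place this space in a scale $\mathcal H^\tau$, where it corresponds to $\tau=3/2$. Shallow ReLU networks with square integrable output weights belong to $\mathcal H^{5/2}$. Theorem 4.3 shows that

$$
\operatorname{Lip}(u_X)\le C_\tau\|f\|_{\mathcal H^\tau}\qquad\text{for every }\tau>2\text{ and every finite }X,
$$

with a constant independent of $d$. No such bound holds for $\tau\le2$. Thus the hypothesis of [20] holds with $L_N=O(1)$, and no choice of training points, however clustered, makes the network steep.

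#### The matching estimate for Lipschitz targets

The targets considered in [20] are merely Lipschitz, and in general lie outside the space of $\Theta$. Theorem 4.7 gives, for every $\mu$,

$$
\mathbb E\|u_N-f\|_1\le \min\{C_d,\,C\log^4(N+1)\}\;\|f\|_{C^{0,1}}\Big(\mathbb E\,W_1(\mu,\mu_N)+N^{-1/2}\Big).
$$

The right-hand side contains no quantity that depends on the outcome of training. There is no logarithmic loss in fixed dimension, and only a logarithmic loss uniformly over all dimensions.

#### Convergence for every sampling law

Theorem 5.4 shows that the Hölder exponent $1/2$ is the exact threshold for mean square convergence, and that convergence holds at the threshold. Below it there are a fixed law and a fixed target for which the error is unbounded, although the loss is always zero.

#### Remarks on bibliography

Lipschitz bounds for minimum norm shallow interpolants are known in one dimension [12]. In higher dimensions, networks with controlled Lipschitz constants can be built by explicit formulas [13]. Minimum norm interpolation in variation spaces is studied in [18].

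Bounds of order $N^{-1/2}$ for wide networks with targets in the kernel space go back to [2]. Lipschitz targets are treated in [17] with early stopping, under a spectral assumption. The learning curves of [4, 19] require information on the eigenvalues and eigenfunctions of the kernel in $L^2(\mu)$. Classical estimates for kernel interpolation of rough functions, and for Lebesgue constants, depend on the ratio of the fill distance to the separation of the points [21, 11]. For a general $\mu$ neither kind of information is available.

The closest precedent for Theorem 4.3 is in potential theory. Mayboroda and Maz'ya [22] bound derivatives of solutions of the polyharmonic Dirichlet problem in arbitrary open sets. For $(-\Delta)^{(d+1)/2}$ with $d$ odd, their result is a gradient bound, and this suggested our theorem. Their proof uses weighted integral inequalities and its constants depend on $d$. Ours uses pointwise powers of kernels. Error bounds involving the square of the power function appear in [26], in $L^2$ and for targets in the range of the kernel integral operator.

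The relation between tangent and Laplace kernels is due to [10, 8, 5], and Lemma 3.1 follows the singularity analysis of [8]. We also use the leave-one-out formula [25], the representation of the Laplace kernel by random hyperplanes [24], multiscale partitions as in [7, 14], and the moat argument of [16].

## 3 Setting and preliminaries

Positive constants $C,c$ depend only on the depth $L$. Further dependence is shown by subscripts.

### 3.1 Kernels and spaces of targets

The letters $\alpha,\beta$ denote signed measures on $D$ with finite support. For a symmetric kernel $P$ put

$$
P\alpha(x)=\int P(x,y)\,d\alpha(y),\qquad P[\alpha]=\int P\alpha\,d\alpha .
$$

We call $P$ *positive* if $P[\alpha]\ge0$ for all $\alpha$. Products and powers of kernels are pointwise. By Schur's theorem they preserve positivity. Set

$$
A_j(\alpha)=\iint (x\cdot y)^j\,d\alpha\,d\alpha=\Big|\int x^{\otimes j}\,d\alpha\Big|^2,
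$$

where tensors carry the Euclidean norm.

For $\tau>1$, let $\mathcal H^\tau$ consist of the functions $f(x)=\sum_{j\ge0}\langle c_j,x^{\otimes j}\rangle$ on $D$ for which

$$
\|f\|^2_{\mathcal H^\tau}=\inf\sum_j(j+1)^\tau|c_j|^2<\infty .
$$

The infimum is over all such representations. This is the reproducing kernel Hilbert space of $\sum_j(j+1)^{-\tau}(x\cdot y)^j$. By the Cauchy–Schwarz inequality,

$$
\Big|\int f\,d\alpha\Big|^2\le\|f\|_{\mathcal H^\tau}^2\sum_j(j+1)^{-\tau}A_j(\alpha). \tag{3.1}
$$

### 3.2 Comparison with the Laplace kernel

Let $K(x,y)=e^{-|x-y|}$. Its Fourier transform gives

$$
K[\alpha]=c_d\int_{\mathbb R^d}|\hat\alpha(\xi)|^2(1+|\xi|^2)^{-(d+1)/2}\,d\xi, \tag{3.2}
$$

so $K[\alpha]>0$ for $\alpha\ne0$. The kernels

$$
E_s(x,y)=e^{-s|x-y|^2/2}=\sum_j\frac{e^{-s}s^j}{j!}(x\cdot y)^j
$$

are positive, and the subordination formula reads

$$
K^m=\frac m{\sqrt{2\pi}}\int_0^\infty E_s\,e^{-m^2/(2s)}s^{-3/2}\,ds . \tag{3.3}
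$$

Hence, for $m\ge1$,

$$
(mK-K^m)[\alpha]=\frac m{\sqrt{2\pi}}\int_0^\infty E_s[\alpha]\,\big(e^{-1/(2s)}-e^{-m^2/(2s)}\big)s^{-3/2}\,ds\ \ge0 . \tag{3.4}
$$

**Lemma 3.1 (Taylor coefficients).** Write $K=\sum_j a_j(x\cdot y)^j$ and $\Theta=\sum_j b_j(x\cdot y)^j$. Both $a_j$ and $b_j$ lie between $c(j+1)^{-3/2}$ and $C(j+1)^{-3/2}$. Moreover, with $\lambda_L=L(L+1)/(2\sqrt2\,\pi)$,

$$
|b_j-\lambda_La_j|\le C(j+1)^{-5/2}.
$$

*Proof.* By (3.3), every $a_j$ is positive. We have $\kappa_0=\frac12+\frac1\pi\arcsin$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Thus $\kappa_0$ and $\kappa_1$ are non-polynomial power series with nonnegative coefficients of sum one. By (1.1), $\Theta_L$ is a non-polynomial power series in $(1+t)/2$ with nonnegative summable coefficients. Therefore every $b_j$ is positive, and $\Theta_L$ is holomorphic in $|1+t|<2$.

For real $t<1$ near $1$, put $\zeta=\sqrt{1-t}$ and $\Sigma_l=\cos\vartheta_l$. We can write $1-\kappa_1(\cos\vartheta)=\frac12\vartheta^2h(\vartheta)$ with $h$ entire and $h(0)=1$. Then

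$$
\vartheta_0=2\arcsin(\zeta/2),\qquad \vartheta_l=2\arcsin\Big(\tfrac12\vartheta_{l-1}\sqrt{h(\vartheta_{l-1})}\Big).
$$

By induction, each $\vartheta_l=\zeta+O(\zeta^2)$ is a convergent power series in $\zeta$. So are

$$
\Theta_L=L+1-\frac{L(L+1)}{2\pi}\,\zeta+O(\zeta^2)\qquad\text{and}\qquad e^{-\sqrt{2-2t}}=1-\sqrt2\,\zeta+O(\zeta^2).
$$

Both functions therefore extend holomorphically to a slit disc $\{|t|<1+\eta_0\}\setminus[1,\infty)$, with $\eta_0>0$.

If a function is holomorphic in such a slit disc and equals $H(\sqrt{1-t})$ near $1$, with $H$ holomorphic at $0$, then its $j$-th Taylor coefficient is $-H'(0)\,j^{-3/2}/(2\sqrt\pi)+O(j^{-5/2})$ [9, Theorems VI.1 and VI.3]. The assertions follow. ∎

In particular,

$$
\Theta[\alpha]\asymp K[\alpha]\asymp\sum_j(j+1)^{-3/2}A_j(\alpha), \tag{3.5}
$$

with constants independent of $d$. Also $\Theta_L(t)-\lambda_Le^{-\sqrt{2-2t}}$ belongs to $C^1[-1,1]$. Consequently

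$$
|\Theta_L'(t)|\le C(1-t)^{-1/2}\ \text{ on }[-1,1),\qquad \Theta[\delta_x-\delta_y]\le C|x-y|. \tag{3.6}
$$

### 3.3 Representation through leave-one-out residuals

For a function $g$ on a finite set $X$, define its *interpolation norm*

$$
\|g\|_X=\sup\Big\{\int g\,d\alpha:\ \operatorname{supp}\alpha\subset X,\ K[\alpha]\le1\Big\}.
$$

Let $x_1,\dots,x_n\in D$, $n\ge2$, with repetitions allowed, and let $X=\{x_1,\dots,x_n\}$. Let $u^{(i)}$ be the wide network interpolant on $\{x_{i'}:i'\ne i\}$, and put

$$
e_i=f(x_i)-u^{(i)}(x_i),\qquad \rho_i=\min_{i'\ne i}|x_i-x_{i'}| .
$$

For $n=N+1$ independent points with law $\mu$, exchangeability gives

$$
\mathbb E\|u_N-f\|_p^p=\frac1n\,\mathbb E\sum_{i=1}^n|e_i|^p . \tag{3.7}
$$

**Lemma 3.2 (bound of the residuals).** Write $u_X=\Theta\alpha$ and $\alpha_i=\alpha(\{x_i\})$. Then

$$
|e_i|\le C\rho_i|\alpha_i|,\qquad K[\alpha]\le C\|f\|_X^2 .
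$$

*Proof.* If $\rho_i=0$, then $e_i=0$. Otherwise $u_X-u^{(i)}=\Theta\beta$ vanishes on $X\setminus\{x_i\}$ and equals $e_i$ at $x_i$, while $\beta(\{x_i\})=\alpha_i$. Thus $\Theta[\beta]=\alpha_ie_i$. If $x_{i'}$ is a nearest neighbour of $x_i$, then (3.6) gives

$$
e_i^2=\Big(\int\Theta\beta\,d(\delta_{x_i}-\delta_{x_{i'}})\Big)^2\le\Theta[\beta]\;\Theta[\delta_{x_i}-\delta_{x_{i'}}]\le C\rho_i\,\alpha_ie_i .
$$

The second bound follows from $K[\alpha]\le C\,\Theta[\alpha]=C\int f\,d\alpha\le C\|f\|_XK[\alpha]^{1/2}$. ∎

### 3.4 Sums of bump functions

Put $r_k=2^{2-k}$ for $k\ge0$. A set is *$r$-separated* if distinct points of it are at distance at least $r$. Fix $\eta\in C_c^\infty(B(0,2))$ with $0\le\eta\le1$ and $\eta=1$ on $B(0,1)$, where balls are taken in $\mathbb R^d$.

**Lemma 3.3 (almost orthogonality).** For finitely many $k$, let $Y_k$ be a finite $r_k$-separated set. For $y\in Y_k$, let $F_{k,y}\in C_c^\infty(B(y,2r_k))$ satisfy

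$$
|\partial^\nu F_{k,y}|\le a_{k,y}\,r_k^{-|\nu|},\qquad|\nu|\le d+1 .
$$

Then $F=\sum_{k,y}F_{k,y}$ satisfies $\|F\|_X^2\le C_d\sum_{k,y}a_{k,y}^2/r_k$ for every finite $X$.

*Proof.* Let $F_k=\sum_yF_{k,y}$ and $w_k(\xi)=r_k^{d+1}(1+r_k^2|\xi|^2)^{-(d+1)}$. Splitting the sum according to whether $r_k|\xi|\le1$, we find

$$
\sum_kw_k(\xi)\le C_d(1+|\xi|^2)^{-(d+1)/2}.
$$

Fourier inversion, the Cauchy–Schwarz inequality and (3.2) now give

$$
\Big|\int F\,d\alpha\Big|^2\le C_d\,K[\alpha]\sum_k\int\frac{|\hat F_k|^2}{w_k}\,d\xi .
$$

For fixed $k$ the supports overlap at most $C_d$ times. By Plancherel's theorem,

$$
\int\frac{|\hat F_k|^2}{w_k}\,d\xi\le C_d\,r_k^{-d-1}\sum_{|\nu|\le d+1}r_k^{2|\nu|}\int|\partial^\nu F_k|^2\,dx\le C_d\sum_y\frac{a_{k,y}^2}{r_k}. \qquad∎
$$

## 4 Estimates through optimal matching

### 4.1 The Lipschitz constant of the interpolant

We first work with the Laplace kernel. Let $J_Xf$ be the interpolant of $f$ on $X$ from $\operatorname{span}\{K(\cdot,x):x\in X\}$, and put

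$$
P(x,y)=K(x,X)\,K(X,X)^{-1}K(X,y),\qquad G=G_X=K-P .
$$

These are the reproducing kernels of that span and of its orthogonal complement. Both are positive, and $G$ vanishes when either argument lies in $X$.

The standard error bound for kernel interpolation involves $G(z,z)^{1/2}$. The following estimate has $G(z,z)$ itself.

**Proposition 4.1 (the basic inequalities).** For every finite $X$, all $z,z'\in D$ and every $\tau>2$,

$$
|f(z)-J_Xf(z)|\le C_\tau\,G(z,z)\,\|f\|_{\mathcal H^\tau}, \tag{4.1}
$$

$$
0\le G(z,z)-G(z,z')\le2|z-z'| . \tag{4.2}
$$

*Proof.* Given $\beta$, define $\tilde\beta$ by $\int g\,d\tilde\beta=\int(g-J_Xg)\,d\beta$ for all $g$. Then $\tilde\beta-\beta$ is supported in $X$, and $K[\tilde\beta]=G[\beta]$.

Let $m\ge1$ be an integer. The kernel $P^m$ is positive, and $K^m-P^m$ vanishes when either argument lies in $X$. Hence

$$
K^m[\tilde\beta]\ge(K^m-P^m)[\tilde\beta]=(K^m-P^m)[\beta].
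$$

Together with (3.4), this gives

$$
0\le(mK-K^m)[\tilde\beta]\le(mG-K^m+P^m)[\beta]. \tag{4.3}
$$

To prove (4.1), take $\beta=\delta_z$ and put $a=G(z,z)\in[0,1]$. The right-hand side of (4.3) equals $ma-1+(1-a)^m$, which is at most $m^2a^2/2$. Since $\tau>2$,

$$
\sum_{m\ge2}m^{1-2\tau}(mK-K^m)[\tilde\beta]\le C_\tau a^2 .
$$

We bound this sum from below using (3.4). If $s\ge1$ and $m\ge2\sqrt s$, the difference of exponentials there is at least $e^{-1/2}-e^{-2}$. Moreover $\sum_{m\ge2\sqrt s}m^{2-2\tau}\ge c_\tau s^{3/2-\tau}$. The sum is therefore at least

$$
c_\tau\int_1^\infty E_s[\tilde\beta]\,s^{-\tau}\,ds=c_\tau\sum_jA_j(\tilde\beta)\int_1^\infty\frac{e^{-s}s^j}{j!}\,s^{-\tau}\,ds .
$$

The probability density $e^{-s}s^j/j!$ gives mass at least $e^{-1}-\frac14$ to $[1,4(j+1)]$. So the last integral is at least $c_\tau(j+1)^{-\tau}$, and

$$
\sum_j(j+1)^{-\tau}A_j(\tilde\beta)\le C_\tau a^2 .
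$$

Now (4.1) follows from (3.1).

To prove (4.2), take $m=2$ in (4.3). It shows that the kernel

$$
2G-K^2+P^2=G\,(2-2K+G)
$$

is positive. Put $a=G(z,z)$, $b=G(z',z')$, $g=G(z,z')$ and $\Delta=2-2K(z,z')$. Positivity on $\{z,z'\}$ gives $g(\Delta+g)\le ab$. Since $G$ and $P$ are positive,

$$
0\le(a-g)+(b-g)\le\Delta\le2|z-z'| . \tag{4.4}
$$

If $g>0$, then $g(a+b-g)\le g(\Delta+g)\le ab$, that is, $(a-g)(b-g)\ge0$. This last inequality is obvious if $g\le0$. By (4.4), both $a-g$ and $b-g$ lie in $[0,2|z-z'|]$. ∎

**Proposition 4.2 (stability for the Laplace kernel).** For every $\tau>2$ and every finite $X$,

$$
\operatorname{Lip}(f-J_Xf)\le C_\tau\|f\|_{\mathcal H^\tau}.
$$

*Proof.* Let $r=f-J_Xf$ and $z,z'\in D$. Since $r$ vanishes on $X$, we may assume that $z\notin X$. Then $G(z,z)>0$. Put $X'=X\cup\{z\}$. By uniqueness of the interpolant,

$$
J_{X'}f=J_Xf+\frac{r(z)}{G(z,z)}\,G(\cdot,z).
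$$

Therefore

$$
r(z')-r(z)=(f-J_{X'}f)(z')-\frac{r(z)}{G(z,z)}\big(G(z,z)-G(z,z')\big).
$$

Since $z\in X'$, inequality (4.2) for $X'$ gives $G_{X'}(z',z')\le2|z-z'|$. By (4.1) for $X'$, the first term is at most $C_\tau\|f\|_{\mathcal H^\tau}|z-z'|$ in absolute value. So is the second, by (4.1) and (4.2) for $X$. ∎

**Theorem 4.3 (Lipschitz stability of the trained network).** Let $\tau>2$. There is a constant $C_\tau$, depending only on $\tau$ and the depth, such that for every $d$, every finite nonempty $X\subset D$ and every $f\in\mathcal H^\tau$,

$$
\operatorname{Lip}(u_X-f)+\operatorname{Lip}(u_X)\le C_\tau\|f\|_{\mathcal H^\tau}. \tag{4.5}
$$

Consequently, for every $\mu$, every sample and every $p\ge1$,

$$
\|u_N-f\|_p\le C_\tau\|f\|_{\mathcal H^\tau}\,W_p(\mu,\mu_N). \tag{4.6}
$$

For $1<\tau\le2$, inequality (4.5) fails in every dimension.

*Proof.* We may assume that $\tau\le5/2$, since the norms increase with $\tau$. Write $u_X=\Theta\alpha$. As $\Theta[\alpha]=\int f\,d\alpha$, (3.1) and (3.5) give $\Theta[\alpha]\le C\|f\|_{\mathcal H^\tau}^2$.

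Let $w=(\Theta-\lambda_LK)\alpha$. By Lemma 3.1 and (3.5),

$$
\|w\|_{\mathcal H^\tau}^2\le\sum_j(j+1)^{5/2}(b_j-\lambda_La_j)^2A_j(\alpha)\le C\,\Theta[\alpha]\le C\|f\|^2_{\mathcal H^\tau}.
$$

The function $u_X-w=\lambda_LK\alpha$ equals $f-w$ on $X$, so it is $J_X(f-w)$. Hence

$$
f-u_X=(f-w)-J_X(f-w),
$$

and Proposition 4.2 bounds $\operatorname{Lip}(f-u_X)$.

For $z\ne z'$ and $t=z\cdot z'$, the reproducing property gives

$$
\sup_{\|f\|_{\mathcal H^\tau}\le1}\frac{|f(z)-f(z')|^2}{|z-z'|^2}=\sum_j(j+1)^{-\tau}\,\frac{1-t^j}{1-t}. \tag{4.7}
$$

The right-hand side is at most $\sum_jj(j+1)^{-\tau}$. This bounds $\operatorname{Lip}(f)$ and completes the proof of (4.5).

By (4.5), $|u_X-f|(x)\le C_\tau\|f\|_{\mathcal H^\tau}|x-y|$ for every $y\in X$. Integrating the $p$-th power against an optimal plan gives (4.6).

If $\tau\le2$, then (4.7) tends to infinity as $t\uparrow1$. Taking $X=\{z,z'\}$ shows that (4.5) fails. ∎

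**Remark 4.4 (admissible targets).** A ridge function $f(x)=\sum_jc_j(v\cdot x)^j$ with $|v|\le1$ has $\|f\|^2_{\mathcal H^\tau}\le\sum_j(j+1)^\tau c_j^2$ in every dimension.

The theorem also covers the shallow networks $f(x)=\mathbb E\,[a(w)\sigma(w\cdot\tilde x)]$, with $w$ standard Gaussian, which form the space $\mathcal F_2$ of [3]. Their kernel is $\Sigma_1/2$. Its expansion in $\zeta$ has no linear term, so its Taylor coefficients are $O(j^{-5/2})$. Hence $\operatorname{Lip}(u_X)^2\le C\,\mathbb E[a(w)^2]$.

### 4.2 Lipschitz targets

We now bound the squared interpolation norm of a Lipschitz function by a matching cost. Let $x_1,\dots,x_n$ and $X$ be as in Section 3.3. Choose nested sets $Y_0\subset Y_1\subset\cdots$, with $Y_k$ a maximal $r_k$-separated subset of $X$. Then $Y_0$ is a single point, and every point of $X$ is within distance $r_k$ of $Y_k$. For $y\in Y_k$ put

$$
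s_{k,y}=\max\{|z-y|:\ z\in X,\ |z-y|\le8r_k\}.
$$

**Lemma 4.5 (extension).** For $0<\gamma\le1$ and $g:X\to\mathbb R$,

$$
\|g\|_X^2\le C_d\,\|g\|^2_{C^{0,\gamma}}\Big(1+\sum_{k\ge1}\sum_{y\in Y_k}\frac{s_{k,y}^{2\gamma}}{r_k}\Big).
$$

*Proof.* Normalise so that $\|g\|_{C^{0,\gamma}}=1$. Let $\Pi:\mathbb R^d\to X$ be a Borel nearest point map. Fix a smooth probability density $\varphi$ supported in $B(0,1)$, and put $\varphi_r=r^{-d}\varphi(\cdot/r)$. Define $g_k=(g\circ\Pi)*\varphi_{r_k}$ and $g_{-1}=0$. For large $k$ we have $g_k=g$ on $X$.

Order $Y_k$ arbitrarily and set

$$
\psi_{k,y}(x)=\eta\Big(\frac{x-y}{r_k}\Big)\prod_{y'<y}\Big(1-\eta\Big(\frac{x-y'}{r_k}\Big)\Big),\qquad F_{k,y}=\psi_{k,y}\,(g_k-g_{k-1}).
$$

Then $\sum_y\psi_{k,y}=1$ on $X$. By separation, $|\partial^\nu\psi_{k,y}|\le C_dr_k^{-|\nu|}$ for $|\nu|\le d+1$.

For $k\ge1$ we have

$$
g_k-g_{k-1}=(g\circ\Pi-g(y))*(\varphi_{r_k}-\varphi_{2r_k}).
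$$

On $B(y,2r_k)$ this involves only points $x\in B(y,4r_k)$. For these, $|\Pi(x)-y|\le8r_k$, and so $|g(\Pi(x))-g(y)|\le s_{k,y}^\gamma$. Thus $|\partial^\nu F_{k,y}|\le C_ds_{k,y}^\gamma r_k^{-|\nu|}$. For $k=0$ the derivatives are bounded by $C_d$.

Only finitely many $F_{k,y}$ are nonzero, and their sum equals $g$ on $X$. Lemma 3.3 applies. ∎

With independent uniform signs $\epsilon_i$, define the matching cost of a random colouring of the points, in dual form:

$$
\mathcal R=\mathbb E_\epsilon\sup_{\|\phi\|_{C^{0,1}}\le1}\ \sum_{i=1}^n\epsilon_i\,\phi(x_i).
$$

**Proposition 4.6 (interpolation norm and matching cost).** If $g:X\to\mathbb R$ satisfies $\|g\|_{C^{0,1}}\le1$, then

$$
\|g\|_X^2\le\min\{C_d,\ C\log^4n\}\;\mathcal R .
$$

*Proof. Step 1: the bound in fixed dimension.* Since $s_{k,y}\le8r_k$, Lemma 4.5 gives

$$
\|g\|_X^2\le C_d\sum_{k\ge0}r_k\,\#Y_k . \tag{4.8}
$$

Let $n(x,r)$ be the number of indices $i$ with $|x_i-x|\le r$. Fix $k$, and for $y\in Y_k$ put $m_y=n(y,r_k)$ and $M_y=n(y,2r_k)$. Then $M_y\le\sum_{|y'-y|\le3r_k}m_{y'}$, so $\sum_yM_y^{1/4}\le C_d\sum_ym_y^{1/4}$. By Hölder's inequality,

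$$
\sum_ym_y^{1/4}\le\Big(\sum_ym_yM_y^{-3/4}\Big)^{1/4}\Big(\sum_yM_y^{1/4}\Big)^{3/4}.
$$

If $|x_i-y|\le r_k$, then $n(x_i,r_k)\le M_y$. Combining these facts,

$$
\#Y_k\le\sum_ym_y^{1/4}\le C_d\sum_ym_yM_y^{-3/4}\le C_d\sum_in(x_i,r_k)^{-3/4}.
$$

For $1\le m\le n$ let $h_m(x)=\min\{r:n(x,r)\ge m\}$. This function is $1$-Lipschitz on $\mathbb R^d$ and at most $2$ on $D$. We obtain

$$
\sum_kr_k\#Y_k\le C_d\sum_i\int_0^4n(x_i,r)^{-3/4}dr\le C_d\Big(n^{1/4}+\sum_{m=2^j\le n}m^{-3/4}\sum_ih_m(x_i)\Big). \tag{4.9}
$$

We claim that

$$
\sum_ih_m(x_i)\le C_d\sqrt m\;\mathcal R . \tag{4.10}
$$

Write $h=h_m$. Choose a maximal disjoint family of balls $B(y,h(y)/8)$ with $y\in X$ and $h(y)>0$. For its centres put $\phi_y(x)=(h(y)/2-|x-y|)_+$. These functions have three properties.

- Each $\phi_y$ is nonzero at fewer than $m$ of the $x_i$, counted with multiplicity.
- At most $C_d$ of them are nonzero at any point $x$. Indeed, $\phi_y(x)>0$ implies $\frac23h(x)<h(y)<2h(x)$, and we can compare the volumes of the disjoint balls.
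- We have $\sum_y\phi_y(x_i)\ge h(x_i)/6$. Indeed, if $h(x_i)>0$, maximality gives a centre $y$ with $|x_i-y|\le(h(x_i)+h(y))/8$. Then $|x_i-y|\le\frac27h(y)$ and $h(x_i)\le\frac97h(y)$.

By the second property, $\|\sum_y\pm\phi_y\|_{C^{0,1}}\le C_d$ for every choice of signs. Khintchine's inequality and the other two properties give

$$
C_d\mathcal R\ge\sum_y\mathbb E_\epsilon\Big|\sum_i\epsilon_i\phi_y(x_i)\Big|\ge\frac1{\sqrt{2m}}\sum_y\sum_i\phi_y(x_i)\ge\frac1{6\sqrt{2m}}\sum_ih(x_i).
$$

This proves (4.10). Constant test functions show that $\mathcal R\ge\sqrt{n/2}$. Now (4.8)–(4.10) give $\|g\|_X^2\le C_d\mathcal R$.

*Step 2: the bound independent of the dimension.* Consider the hyperplanes $\{x:v\cdot x=s\}$, where $v$ is standard Gaussian and $s$ has $\sqrt{\pi/2}$ times Lebesgue measure. Those separating $x$ from $y$ have measure $|x-y|$. Let hyperplanes arrive in time as a Poisson process with this intensity, and let $\mathcal P_t$ be the partition of $X$ which they have produced by time $t$.

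Two points share a cell of $\mathcal P_t$ with probability $e^{-t|x-y|}$. For $\alpha$ supported in $X$ and $t\ge1$, (3.4) gives

$$
\mathbb E\sum_{Q\in\mathcal P_t}\alpha(Q)^2=K^t[\alpha]\le t\,K[\alpha].
$$

Let $\ell$ be the length of a minimal spanning tree of $X$. The number of cells is at most one plus the number of tree edges which have been cut. Hence $\mathbb E\,\#\mathcal P_t\le\min\{n,1+t\ell\}$.

For distinct $x,y$, the separation time multiplied by $|x-y|$ is a standard exponential variable. By a union bound, with probability at least $1/2$ every cell of every $\mathcal P_t$ has diameter at most $2t^{-1}\log n$.

Let $g_t$ be constant on each cell of $\mathcal P_t$, equal to one of the values of $g$ there. Then $g=g_1+\sum_{t=2,4,\dots}(g_t-g_{t/2})$. On the event just described, $|g_t-g_{t/2}|\le4t^{-1}\log n$, and therefore

$$
\Big|\int g\,d\alpha\Big|\le4\log n\sum_{t=1,2,4,\dots}\frac1t\,(\#\mathcal P_t)^{1/2}\Big(\sum_{Q\in\mathcal P_t}\alpha(Q)^2\Big)^{1/2}.
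$$

The left-hand side is deterministic, so it is at most twice the expectation of the right-hand side. The Cauchy–Schwarz inequality yields

$$
\|g\|_X\le8\log n\sum_{t=1,2,4,\dots}\min\{n/t,\,1+\ell\}^{1/2}\le C\,(1+\ell)^{1/2}\log^2n .
$$

It remains to compare $\ell$ with $\mathcal R$. Join the points of $X$ at distance at most $r$, and let $\mathcal C_r$ be the set of connected components. Kruskal's algorithm shows that $\int_0^2\#\mathcal C_r\,dr=\ell+2$. Put $\epsilon(Q)=\sum_{i:x_i\in Q}\epsilon_i$, let $Q_r(x)$ be the component of $x$, and define

$$
\phi(x)=\frac12\int_0^2\operatorname{sign}\epsilon(Q_r(x))\,dr .
$$

Since $Q_r(x)=Q_r(y)$ for $r\ge|x-y|$, we have $\|\phi\|_{C^{0,1}}\le1$. Since $\mathbb E|\epsilon(Q)|\ge1$,

$$
\mathcal R\ge\frac12\int_0^2\sum_{Q\in\mathcal C_r}\mathbb E|\epsilon(Q)|\,dr\ge1+\frac\ell2 . \qquad∎
$$

**Theorem 4.7 (unconditional estimate of the generalisation error).** For every probability measure $\mu$ on $D$, every Lipschitz $f$ and every $N\ge1$,

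$$
\mathbb E\|u_N-f\|_1\le\min\{C_d,\ C\log^4(N+1)\}\;\|f\|_{C^{0,1}}\Big(\mathbb E\,W_1(\mu,\mu_N)+N^{-1/2}\Big).
$$

*Proof.* Take $n=N+1$ points and use the notation of Lemma 3.2. The function $g(x_i)=\rho_i\operatorname{sign}\alpha_i$ is well defined on $X$, vanishes at repeated points, and satisfies $\|g\|_{C^{0,1}}\le2$. By Lemma 3.2,

$$
\sum_i|e_i|\le C\int g\,d\alpha\le C\,\|g\|_X\,\|f\|_X . \tag{4.11}
$$

Applying Proposition 4.6 to both factors, we obtain

$$
\sum_i|e_i|\le\min\{C_d,\ C\log^4n\}\,\|f\|_{C^{0,1}}\,\mathcal R .
$$

Now let the points be $X_1,\dots,X_n$, and let $X_1',\dots,X_n'$ be an independent copy. Centring $\phi$ and using Jensen's inequality, symmetry and Kantorovich duality,

$$
\mathbb E\,\mathcal R\le\mathbb E\sup_\phi\sum_i\epsilon_i\big(\phi(X_i)-\phi(X_i')\big)+\sqrt n\le2n\,\mathbb E\,W_1(\mu,\mu_n)+\sqrt n .
$$

The measure $\mu_{N+1}$ is the average of its leave-one-out empirical measures. By convexity, $\mathbb E\,W_1(\mu,\mu_{N+1})\le\mathbb E\,W_1(\mu,\mu_N)$. The result follows from (3.7). ∎

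**Remark 4.8 (intrinsic dimension).** Suppose that the $r$-separated subsets of the support of $\mu$ have $O(r^{-q})$ points, for some $q>1$. Then the sum in (4.8) is $O(n^{1-1/q})$, and (4.11) gives

$$
\mathbb E\|u_N-f\|_1=O(N^{-1/q}).
$$

The algorithm uses no knowledge of $q$. For the uniform law on a $q$-dimensional sphere, no method based on $N$ point values has a better worst case rate on the Lipschitz class [23].

## 5 Convergence results

### 5.1 Hölder exponents $\gamma\ge1/2$

**Proposition 5.1 (convergence at the critical exponent).** For every $\mu$ and every $f\in C^{0,1/2}$,

$$
\mathbb E\|u_N-f\|_2^2\le C_d\,\|f\|^2_{C^{0,1/2}}\ \mathbb E\max_{i\le N+1}\rho_i\ \longrightarrow\ 0 .
$$

*Proof.* We use the notation of Section 4.2, and first show that

$$
\sum_{k\ge1}\sum_{y\in Y_k}\frac{s_{k,y}}{r_k}\le C_d\,n . \tag{5.1}
$$

Suppose that $s=s_{k,y}>0$ is attained at $z$. Choose $l$ with $s/8<r_l\le s/4$, and points $y',z'\in Y_l$ within distance $r_l$ of $y,z$ respectively. Then $s/2\le|y'-z'|\le3s/2$.

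Let $j\le l$ be the first level at which both points lie in $Y_j$. One of them, say $w$, belongs to $Y_j\setminus Y_{j-1}$, so $j=j(w)$ is determined by $w$. Since $r_l\le r_j\le|y'-z'|$ and $s\le8r_k$,

$$
s<8r_{j(w)},\qquad r_{j(w)}\le12r_k,\qquad|w-y|\le10r_k .
$$

Assign the pair $(k,y)$ to $w$. For given $w$ and $k$, at most $C_d$ pairs are assigned to $w$. Their total contribution, over all $k$, is at most

$$
C_d\sum_{k:\ r_k\ge r_{j(w)}/12}\frac{8r_{j(w)}}{r_k}\le C_d .
$$

This proves (5.1). By Lemma 4.5,

$$
\|f\|_X^2\le C_d\,n\,\|f\|^2_{C^{0,1/2}}. \tag{5.2}
$$

Next, for each $i$ with $\rho_i>0$ choose $k(i)$ with $\rho_i/4<r_{k(i)}\le\rho_i/2$, and set

$$
F(x)=\sum_{i:\rho_i>0}\rho_i\alpha_i\,\eta\Big(\frac{x-x_i}{r_{k(i)}}\Big).
$$

Each term vanishes at all the other sample points, and the points with $k(i)=k$ are $r_k$-separated. Lemma 3.3 gives

$$
\sum_i\rho_i\alpha_i^2=\int F\,d\alpha\le C_d\Big(\sum_i\rho_i\alpha_i^2\Big)^{1/2}K[\alpha]^{1/2}.
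$$

By Lemma 3.2, therefore,

$$
\sum_ie_i^2\le C\,(\max_i\rho_i)\sum_i\rho_i\alpha_i^2\le C_d\,(\max_i\rho_i)\,\|f\|_X^2 .
$$

The estimate follows from (5.2) and (3.7).

Finally, given $\delta>0$, cover the support of $\mu$ by finitely many sets of positive measure and diameter at most $\delta$. With probability tending to one, each set is hit at least twice, and then $\max_i\rho_i\le\delta$. Since $\rho_i\le2$, the expectation tends to zero. ∎

### 5.2 Hölder exponents $\gamma<1/2$

Let $d\ge3$, and let $\mathbb S^2\subset D$ be the sphere spanned by the first three coordinates. The obstruction to convergence is a layer of dipoles along the equator. Its potential is small at the dipoles themselves, but not at distant points.

**Lemma 5.2 (a dipole layer).** Let $Z\subset\mathbb S^2$ be finite and $0<\gamma<1/2$. There is $c_Z>0$ with the following property. For all large $n$ there are a set $\Gamma\subset\mathbb S^2$ of $2n$ points, a point $y\in\mathbb S^2$ and a target $f$ with $\|f\|_{C^{0,\gamma}}\le1$, such that

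$$
|u_X(y)|\ge c_Z\,\frac{n^{1-\gamma}}{\log n}\qquad\text{whenever }\Gamma\subset X\subset\Gamma\cup Z .
$$

*Proof.* Put $\delta=1/n$ and $\omega_i=2\pi i/n$. Let $\Gamma$ consist of the points

$$
x_i^\pm=(\cos\delta\cos\omega_i,\ \cos\delta\sin\omega_i,\ \pm\sin\delta),\qquad1\le i\le n .
$$

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $\#Z$, with the maximum norm. For $q\in\mathcal T$ define

$$
v_{n,q}=\frac12\sum_{i=1}^nq(\omega_i)\,\big(\Theta(\cdot,x_i^+)-\Theta(\cdot,x_i^-)\big).
$$

At the point $y_\omega=(\cos\omega,\sin\omega,1)/\sqrt2$, the mean value theorem and convergence of Riemann sums give

$$
\lim_{n\to\infty}v_{n,q}(y_\omega)=\frac1{2\sqrt2\,\pi}\int_0^{2\pi}q(\omega')\;\Theta_L'\Big(\frac{\cos(\omega-\omega')}{\sqrt2}\Big)\,d\omega' .
$$

Since every $b_j$ is positive, all Fourier coefficients of this convolution kernel are positive. The limit is thus a nonzero element of $\mathcal T$ whenever $q\ne0$.

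Fix a set $S$ of $2\#Z+1$ distinct points $y_\omega$. As $\mathcal T$ is finite dimensional, there is $c_Z>0$ such that $\max_S|v_{n,q}|\ge c_Z\|q\|$ for all $q\in\mathcal T$ and all large $n$. Since $\dim\mathcal T>\#Z$, we can choose $q$ of norm one such that $v=v_{n,q}$ vanishes on $Z$. Take $y\in S$ with $|v(y)|\ge c_Z$.

We now bound $v$ on $\Gamma$. The inner products of $x_{i'}^\pm$ with $x_i^+$ and $x_i^-$ are, in some order,

$$
t_\pm=\cos^2\delta\,\cos(\omega_i-\omega_{i'})\pm\sin^2\delta .
$$

If $l$ is the cyclic distance between $i$ and $i'$, then $1-t_-\ge c(1+l)^2/n^2$. By (3.6),

$$
|\Theta_L(t_+)-\Theta_L(t_-)|\le C\,\frac{t_+-t_-}{\sqrt{1-t_-}}\le\frac C{n(1+l)} .
$$

Hence $|v|\le Cn^{-1}\log n$ on $\Gamma$.

For large $n$, each point of $\Gamma$ is at distance at least $c/n$ from $Z$ and from the rest of $\Gamma$. The restriction of $v$ to $\Gamma\cup Z$ therefore has $C^{0,\gamma}$ norm at most $B=Cn^{\gamma-1}\log n$. Let $f$ extend the restriction of $v/B$, with norm at most one. If $\Gamma\subset X\subset\Gamma\cup Z$, uniqueness of the interpolant gives $u_X=v/B$. ∎

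**Proposition 5.3 (divergence).** Let $d\ge3$ and $0<\gamma<1/2$. There are a probability measure $\mu$ on $D$ and a function $f\in C^{0,\gamma}$ such that

$$
\limsup_{N\to\infty}\mathbb E\|u_N-f\|_2^2=\infty .
$$

*Proof.* We distribute the mass of $\mu$ in stages. Before stage $k$, mass $1-p_k$ has been placed on a finite set $Z_k$. We start with $Z_1=\emptyset$ and $p_1=1$.

Apply Lemma 5.2 with $Z=Z_k$ and a large $n$, to be chosen below. This gives $\Gamma_k$, $y_k$ and $f_k$. Put $N_k=\lceil8n\log(4n)/p_k\rceil$. Spread mass $p_k-1/N_k\ge p_k/2$ uniformly over $\Gamma_k$, and place mass $1/(2N_k)$ at $y_k$. Then set

$$
p_{k+1}=\frac1{2N_k},\qquad Z_{k+1}=Z_k\cup\Gamma_k\cup\{y_k\}.
$$

Since $p_k\to0$, this defines a probability measure $\mu$.

Whatever happens at later stages, a sample of size $N_k$ lies in $Z_k\cup\Gamma_k$ with probability at least $(1-1/N_k)^{N_k}\ge1/4$. It misses some point of $\Gamma_k$ with probability at most $2n\,e^{-N_kp_k/(4n)}\le1/8$. So Lemma 5.2 applies with probability at least $1/8$.

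For a target $f$ put $\Phi_k(f)=(\mathbb E\|u_{N_k}\|_2^2)^{1/2}$. The atom at $y_k$ gives

$$
\Phi_k(f_k)^2\ge\frac18\cdot\frac1{2N_k}\cdot c_{Z_k}^2\frac{n^{2-2\gamma}}{\log^2n}\ge c\,c_{Z_k}^2\,p_k\,\frac{n^{1-2\gamma}}{\log^3n}.
$$

As $\gamma<1/2$, we can choose $n$ at stage $k$ so that $\Phi_k(f_k)\ge k$.

For $M\in\mathbb N$, the set

$$
\{f\in C^{0,\gamma}:\ \Phi_k(f)\le M\text{ for all }k\ge M\}
$$

is convex and symmetric, and it is closed by Fatou's lemma. It contains no ball about the origin, so its interior is empty. By Baire's theorem, some $f\in C^{0,\gamma}$ belongs to none of these sets. For this $f$ we have $\limsup_k\Phi_k(f)=\infty$. Since $f$ is bounded, the assertion follows. ∎

**Theorem 5.4 (sharp condition for convergence).** Let $d\ge3$ and $0<\gamma\le1$. At every depth, the following are equivalent.

1. For every probability measure $\mu$ on $D$ and every $f\in C^{0,\gamma}$, we have $\mathbb E\|u_N-f\|_2^2\to0$.
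2. $\gamma\ge1/2$.

*Proof.* If $\gamma\ge1/2$, then $C^{0,\gamma}\subset C^{0,1/2}$ and Proposition 5.1 applies. If $\gamma<1/2$, Proposition 5.3 gives a counterexample. ∎

**Remark 5.5 (the two modes of convergence).** In Proposition 5.3 the target is continuous and $u_N=f$ on the sample. Hence $u_N\to f$ almost surely, strongly with respect to $(\mu_N,\mu)$, as in [20, Theorem 5.2]. That mode of convergence therefore does not imply mean square convergence, even for the interpolant selected by gradient flow.
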